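# How Close Must EM Start for a Mixture of Many Linear Regressions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate an initialization the Expectation-Maximization (EM) algorithm needs for a balanced mixture of $k$ linear regressions with separation $R_{min}$. Kwon and Caramanis proved convergence from distance $R_{min}/\tilde O(k)$ when the signal-to-noise ratio (SNR) is $\tilde\Omega(k)$. We show that this radius is optimal in the worst case up to a factor $k^{o(1)}$: the population likelihood can have a spurious local maximum at distance $R_{min}/k^{1-o(1)}$ from the truth, however small the noise. Typical mixtures behave very differently. For incoherent regression vectors, such as random vectors in polylogarithmic dimension, EM with known weights converges from distance $R_{min}/\mathrm{polylog}(k)$ once the SNR is $\tilde\Omega(\sqrt k)$, even though it mislabels almost every sample. For this class, both the radius and the SNR needed for that radius are sharp up to logarithmic factors.

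## 1 Introduction

The EM algorithm [1] is the standard way to fit a mixture of linear regressions (MLR). It is a local method, so it is normally run from a rough estimate obtained by other means. How rough may that estimate be?

For Gaussian mixtures the answer does not depend on the number $k$ of components. At separation of order $\sqrt{\log k}$, each center may start almost halfway to its nearest neighbor [2]. For balanced MLR with noise level $\sigma$, the guarantee of Kwon and Caramanis [3] requires
$$R_{min}/\sigma\ge Ck\log^2k,\qquad \text{initial error}\le cR_{min}/(k\log k).\tag{1}$$
The two conditions have the same origin. For a given covariate, the $k$ predicted responses lie on a line with spacing about $R_{min}/k$, and (1) lets the E-step label most samples correctly. The authors of [3] ask whether their SNR condition is sharp. They suggest that MLR may need far more separation than Gaussian mixtures, for reasons tied to the convergence of EM.

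This paper studies EM when the labels cannot be identified. In the worst case, EM fails just outside the radius in (1). For typical regression vectors, the factor $k$ disappears from the radius, and the SNR needed for this large basin is $\tilde\Theta(\sqrt k)$.

### 1.1 Related Work

For two symmetric components, EM converges locally [4] and globally [5]. For general $k$, alternating minimization converges in the noiseless model from a radius inverse polynomial in $k$ [6]. The noisy case is treated in [3], which is the closest work to ours. Agnostic versions, again under separation and initialization conditions, appear in [7].

Other algorithms for MLR have improved from exponential time [8] to subexponential [9] and quasi-polynomial time [10]. Polynomial time was recently reached for density estimation and noiseless recovery [11]. The papers [8, 9] also design local refinement methods of their own. These results do not describe the basin of EM or the likelihood near its maximizer.

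For Gaussian mixtures, basins whose radius is a constant fraction of the separation are established in [12, 2]. Spurious local maxima exist there too [13], but by [2] they are far from the truth when the separation is large. As in [13], we find a local maximum by comparing the interior of a region with its boundary.

We also use a Poisson-type approximation for weakly correlated Gaussians. Approximations of this kind are classical [14, 15]. Our proof reorders inclusion–exclusion around the independent case, an idea found in [16], and uses complex interpolation in the spirit of [17].

### 1.2 Main Contribution

Our first result is a spurious local maximum at distance $R_{min}/k^{1-o(1)}$ from the truth. It comes from additive structure. Suppose many regression vectors form a lattice. Whenever two lattice points predict the same response, many other predictions collide as well, and wide gaps open on the response line. An estimate sitting in the wrong coset of the lattice explains other components' samples in exactly these gaps. We make this reward larger than the attraction of its own samples.

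Our second result is convergence from distance $R_{min}/\mathrm{polylog}(k)$ for incoherent vectors. With probability about $1/k$, a component's prediction is extreme among all $k$ predictions, and then its sample is labeled correctly. These rare samples create a restoring force of order $R_{min}/k$. We show that the forces from the mislabeled samples cancel, apart from a small fraction of the restoring force and a term of order $\sigma^2/R_{min}$. Comparing the two orders gives the threshold $\sqrt k$, and a matching example shows that the threshold is real.

## 2 Preliminaries

A sample is $(X,y)$ with $y=\langle X,\beta_l^*\rangle+e$. Here $X\sim\mathcal N(0,I_d)$, $e\sim\mathcal N(0,\sigma^2)$ and a uniform label $l\in[k]$ are independent, and $\sigma>0$ is known. We set $R_{min}=\min_{i\ne j}\|\beta_i^*-\beta_j^*\|$. The SNR is $R_{min}/\sigma$.

### 2.1 The EM Algorithm

Let $r_j=y-\langle X,\beta_j\rangle$, $f(r)=e^{-r^2/2\sigma^2}$ and $f_j=f(r_j)$. One population iteration is
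$$w_j=\frac{\pi_jf_j}{\sum_i\pi_if_i},\qquad \beta_j^+=\beta_j+A_j^{-1}B_j,\qquad A_j=k\,\mathbb E[w_jXX^\top],\quad B_j=k\,\mathbb E[w_jr_jX].$$
*Fixed-weight* EM keeps $\pi_j=1/k$. *Learned-weight* EM also sets $\pi_j^+=\mathbb Ew_j$. Define
$$\mathcal L(\beta,\pi)=-2\sigma^2\,\mathbb E\log\sum_j\pi_jf_j,\qquad \mathcal L_0(\beta)=\frac1k\sum_l\mathbb E\min_j\langle X,\beta_l^*-\beta_j\rangle^2 .$$
We omit $\pi$ when it is uniform. Up to an additive constant, $\mathcal L$ is $2\sigma^2$ times the Kullback–Leibler divergence from the truth to the model. Its integrand is at least $\min_jr_j^2$, and for uniform weights at most $\min_jr_j^2+2\sigma^2\log k$. Hence
$$\sqrt{\mathcal L(\beta,\pi)}\ge\sqrt{\mathcal L_0(\beta)}-\sigma,\qquad \sqrt{\mathcal L(\beta)}\le\sqrt{\mathcal L_0(\beta)}+3\sigma\sqrt{\log k}.\tag{2}$$

**Lemma 2.1.** *For either version of EM, $\mathcal L$ is at most its current value on the whole segment from an iterate to its successor.*

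*Proof.* The EM surrogate is a convex function of $(\beta,\pi)$. It majorizes $\mathcal L$, equals $\mathcal L$ at the current iterate, and is minimized at the successor. ∎

### 2.2 Notations

We write $\Delta_j=\beta_j-\beta_j^*$. The error $D$ is $\max_j\|\Delta_j\|$, minimized over relabelings, and $D_t$ is its value at iteration $t$. The standard normal density is $\varphi$, the $\mathcal N(0,\sigma^2)$ density is $\varphi_\sigma$, and $Z,Z_1,Z_2,\dots$ are independent standard normals.

Throughout, $k$ exceeds an absolute constant, $\ell=\log k$, and $c,C$ are positive absolute constants. We write $a\lesssim b$ for $a\le\ell^Cb$, and $a\approx b$ if also $b\lesssim a$. For matrices these refer to the semidefinite order. A quantity or event is *negligible* if its size or probability is smaller than every fixed power of $1/k$.

## 3 Main Results

We begin with the worst case. Let $\kappa(k)=\exp(C\sqrt{\log k\log\log k})=k^{o(1)}$.

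**Theorem 3.1.** *For every large $k$ and every $0<\sigma\le k^{-1/10}$ there is a balanced mixture with $R_{min}=1$, in dimension at most $\kappa(k)$, with the following property. There is an open set $U$, containing a local maximum of the population likelihood with uniform weights, such that fixed-weight EM started in $U$ satisfies*
$$\sigma+1/k\ \le\ D_t\ \le\ \kappa(k)\,(\sigma+1/k)\qquad\text{for all }t\ge0.$$
*If $\sigma\le k^{-3}$, the same holds for learned-weight EM and the likelihood in $(\beta,\pi)$, and the open set contains points with uniform weights.*

So the radius in (1) cannot be replaced by $R_{min}/k^{1-c}$ for any $c>0$, at any SNR.

We turn to typical mixtures. Call a mixture *$\varepsilon$-incoherent at scale $R$* if, for some vector $\beta_0$,
$$\big|\langle\beta_i^*-\beta_0,\beta_j^*-\beta_0\rangle-R^2\,\mathbb 1_{i=j}\big|\le\varepsilon R^2\quad\text{for all }i,j.$$
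Then $R_{min}=(\sqrt2+O(\varepsilon))R$. Independent spherical Gaussian vectors satisfy this with high probability once $d\ge C\varepsilon^{-2}\log k$. In particular, $k$ may be far larger than $d$.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds with $\varepsilon=(\log k)^{-C_0}$. Suppose the mixture is $\varepsilon$-incoherent at scale $R$, $R/\sigma\ge\sqrt k/\varepsilon$, and $D_0\le\varepsilon^2R$. Then fixed-weight population EM satisfies*
$$D_t\le(\log k)^Ce^{-t/k}D_0\qquad\text{for all }t.$$

The guarantee carries over to sample-splitting EM, which replaces expectations by averages over $n$ fresh samples at each iteration.

**Theorem 3.3.** *Under the same assumptions, let $\zeta=\sqrt{(d+\log(kT/\delta))/n}\le k^{-3}$. With probability at least $1-\delta$,*
$$D_t\le(\log k)^Ce^{-t/k}D_0+k^3\zeta\sigma\qquad\text{for all }t\le T.$$

The SNR and initialization conditions of Theorem 3.2 are necessary up to logarithms.

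**Theorem 3.4.** *Let $k$ be large and even. The following hold for both versions of population EM, started from uniform weights.*

*(a) Let $\sigma\le1$ and $(\log k)^C(k\sigma^2)^{-1/4}\le\delta\le(\log k)^{-2}$. There are a $\delta$-incoherent mixture at scale $1$ and a start with $D_0=2\delta$ such that $D_t\ge\delta$ for all $t$.*

*(b) Let $\sigma\le k^{-1/2}(\log k)^{-C}$, and let the regression vectors form a regular simplex with side $\sqrt2$. There is a start with $D_0\le C\log\log k/\log k$ such that $D_t\ge\frac12(\log k)^{-2}$ for all $t$.*

**Discussion of Main Results.** For incoherent mixtures, the guaranteed radius is $R_{min}/\mathrm{polylog}(k)$ above SNR $\tilde\Theta(\sqrt k)$. At SNR $k^{1/2-c}$ it is at most $\tilde O(k^{-c/2})R_{min}$. Thus a large basin does require a separation polynomial in $k$, in line with the suggestion of [3], and for this class the exponent is $1/2$. Part (b) shows that a constant fraction of $R_{min}$, which suffices for Gaussian mixtures, does not suffice even for orthonormal regression vectors.

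The threshold $\sqrt k$ concerns the size of the basin. It is not a lower bound on sample complexity, and it does not exclude convergence from much smaller neighborhoods. The starts in Theorem 3.4 are symmetric, and unlike in Theorem 3.1 we do not claim that they fill an open set. Theorems 3.2 and 3.3 assume known equal weights. As in [3], the statistical error is proportional to $\sigma$ and free of the parameter norms, but we have not optimized its power of $k$.

## 4 Analysis of Population EM

EM commutes with translation and scaling, so take $\beta_0=0$ and $R=1$. Assume $D\le\varepsilon$, and recall that $\sigma\le\varepsilon/\sqrt k$. The exponents hidden in $\lesssim$ never depend on $C_0$, which is chosen last. Set
$$\eta=\varepsilon^{1/8},\qquad\tau_j=\sigma+\|\Delta_j\|,\qquad\Gamma(t)=\frac t{1+k(\sigma+t)},\qquad\Psi(t)=t\,\Gamma(t).$$

We compare component $j$ with a reference model in which it sees only its own samples and competes with $k$ independent Gaussian predictions. Its expected weight in that model is
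$$\psi(a,r)=\mathbb E\,\frac{f(r)}{f(r)+\sum_{i=1}^kf(a-Z_i)},$$
which is even in $r$ and decreasing in $|r|$. Let $F(a,r)=\int_0^{|r|}\psi(a,s)s\,ds$. With $a=\langle X,\beta_j^*\rangle$ and $r=e-\langle X,\Delta\rangle$, define
$$\Phi_j(\Delta)=\mathbb E[F(a,r)-F(a,e)],\qquad g_j(\Delta)=\mathbb E[\psi(a,r)rX],\qquad H_j(\Delta)=\mathbb E[\psi(a,r)XX^\top].$$
Then $g_j=-\nabla\Phi_j$. Since $F$ is concave in $r^2$, the usual majorization from reweighted least squares gives
$$\Phi_j(\Delta+\xi)\le\Phi_j(\Delta)-\langle g_j(\Delta),\xi\rangle+\tfrac12\xi^\top H_j(\Delta)\xi.\tag{3}$$
We will show that $\max_j\Phi_j(\Delta_j)$ contracts. The next three lemmas are proved in Appendix A.

**Lemma 4.1.** *$\Phi_j$ is nondecreasing along every ray from $0$. If $\|\Delta_j\|\le\varepsilon$, then at $\Delta_j$,*
$$\|g_j\|\approx\Gamma(\|\Delta_j\|),\qquad\Phi_j\approx\Psi(\|\Delta_j\|),\qquad H_j\gtrsim I/(1+k\tau_j).$$

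### 4.1 Bounding $B$

The main estimate says that all the other components together barely perturb the reference force.

**Lemma 4.2.** $\|B_j-g_j(\Delta_j)\|\lesssim\eta\,\Gamma(D)$.

The proof pairs each sample from another component with a reflected sample in which $r_j$ has the opposite sign. The reflection may move all the other predictions, because the estimates need not be linearly independent. We therefore show that the *conditional law* of those predictions, as seen by $w_j$, hardly changes.

### 4.2 Bounding $A$

The size of $A_j$ can vary by a factor of almost $k$, but the matrix is always well conditioned.

**Lemma 4.3.** *We have $A_j\succeq\frac34H_j(\Delta_j)$. Moreover $A_j\approx\alpha_jI$ for a scalar $\alpha_j$ with $(1+k\tau_j)^{-1}\le\alpha_j\le2$.*

*Proof of Theorem 3.2.* We prove a slightly more general one-step bound, for use in Section 5. Let $D\le\bar D\le\varepsilon$. Suppose that $\Delta_j^+=\Delta_j+A^{-1}B$, where
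$$A\succeq\tfrac23H_j,\qquad A\approx\alpha_jI,\qquad\|B-g_j\|\lesssim\eta\Gamma(\bar D).\tag{4}$$
By (3), with norms and inner products weighted by $A^{-1}$,
$$\Phi_j(\Delta_j^+)-\Phi_j(\Delta_j)\le-\tfrac14\|B\|^2_{A^{-1}}+\langle B-g_j,B\rangle_{A^{-1}}\le-\tfrac1{16}\|g_j\|_{A^{-1}}^2+3\|B-g_j\|_{A^{-1}}^2.$$

Suppose first that $\Gamma(\|\Delta_j\|)\ge\sqrt\eta\,\Gamma(\bar D)$. Then the negative term dominates, and the decrease is
$$\gtrsim\Gamma(\|\Delta_j\|)^2=\frac{\Psi(\|\Delta_j\|)}{1+k\tau_j}\gtrsim\frac{\Phi_j(\Delta_j)}{k\varepsilon}.$$
Otherwise, both $\Phi_j(\Delta_j)$ and its increase are $\lesssim\eta\Gamma(\bar D)^2(1+k\tau_j)\le\eta\Psi(\bar D)$. For large $C_0$ we conclude that
$$\Phi_j(\Delta_j^+)\le\max\big\{(1-2/k)\Phi_j(\Delta_j),\ \sqrt\eta\,\Psi(\bar D)\big\}.\tag{5}$$

For population EM, (4) holds with $\bar D=D$. Lemma 4.1 gives $\sqrt\eta\,\Psi(D)\le\frac12\max_j\Phi_j(\Delta_j)$, so this maximum contracts by the factor $1-2/k$.

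Initially the maximum is $\lesssim\Psi(\varepsilon^2)\le\varepsilon\Psi(\varepsilon)$. This is below every value of every $\Phi_j$ on the sphere of radius $\varepsilon$. Monotonicity along rays therefore preserves $D\le\varepsilon$, and induction gives $\Psi(D_t)\lesssim e^{-2t/k}\Psi(D_0)$. The theorem follows because $\Psi(t)/t$ increases and $\Psi(t)/t^2$ decreases. ∎

## 5 Finite Sample EM Analysis

For a sample from component $l$ we have $w_j\le\bar w:=\min(1,f_j/f_l)$. If $|r_j|=|r_l|+x$ with $x\ge0$, then $\bar w\le e^{-x^2/2\sigma^2}$. So in all cases
$$\sqrt{\bar w}\,|r_j|\le|r_l|+\sigma.\tag{6}$$
This keeps the parameter norms out of the statistical error.

*Proof of Theorem 3.3.* For a unit vector $v$, (6) shows that $w_jr_j\langle X,v\rangle$ has sub-exponential norm at most $C(\sigma+D)$. The norm of $w_j\langle X,v\rangle^2$ is at most $C$. Bernstein's inequality and a net of the sphere [18] show that, with probability $1-\delta$, for all $j$ and all $T$ iterations,
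$$\|\hat B_j-B_j\|\le Ck\zeta(\sigma+D),\qquad\|\hat A_j-A_j\|_{op}\le Ck\zeta\le Ck^{-2}.$$

Let $D_*=k^3\zeta\sigma\le\varepsilon$ and $\bar D=\max(D,D_*)$. The first error is at most $C\bar D/k^2\le\eta\Gamma(\bar D)$. Since $A_j\succeq I/k$ by Lemma 4.3, condition (4) holds for $\hat A_j$ and $\hat B_j$. Iterating (5) as before keeps $D\le\varepsilon$ and gives
$$\Psi(D_t)\lesssim\max\{e^{-2t/k}\Psi(D_0),\ \sqrt\eta\,\Psi(D_*)\}.$$
If the second term is the larger, then $D_t\le D_*$. Otherwise the population bound on $D_t$ applies. ∎

## 6 Spurious Maxima Near the Truth

We now construct the mixture in Theorem 3.1. Let $K=\min(k,1/\sigma)\ge k^{1/10}$. Let $p$ be the largest integer such that $m=p^{9p}$ satisfies $m^{p+500}\le K$. Then
$$K\le m^{p+503},\qquad\log m=O(\sqrt{\log k\log\log k}),\qquad\log k=O(p^2\log p).$$
In particular, $e^{-cp^3}$ is negligible. Define three lengths:
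$$s=m^{-p-100},\qquad\delta_0=m^{-40}s,\qquad\delta_1=m^{121}s.$$
Let $\Lambda=\{1,\dots,p^7m\}^p\subset\mathbb R^p$, $N=|\Lambda|$ and $G=\lceil m^2/(Ns)\rceil$. Note that $|\Lambda-\Lambda|\le m^{p+1}$ and $m^2/s\le GN\le2m^2/s$. Add orthonormal directions $v,v',e_1,\dots,e_G$ to $\mathbb R^p$. There are three kinds of components.

- **Background.** The vectors $\lambda+m^2e_t$ for $\lambda\in\Lambda$ and $t\le G$.
- **Sites.** For $j\in\{1,\dots,m\}^{p-1}\times\{0,1\}$, the vector $\beta_j^*=j+\varsigma_j\delta_1v$. Here $\varsigma_j=1$ on the layer with last coordinate $0$, and $\varsigma_j=-1$ on the other layer.
- **Padding.** The vectors $kv',2kv',\dots$, as many as are needed to reach $k$ components.

There are at most $3m^{p+102}\le k$ components of the first two kinds. We have $R_{min}=1$ and $d=m^{O(1)}$.

Let $\Theta$ be the following product of closed balls. For a site $j$, the ball has radius $\delta_1$ and center $c_j=j-\varsigma_j\delta_1v$. This center lies in the lattice coset of the *opposite* layer. For any other component, the ball has radius $\delta_0$ and center $c_j=\beta_j^*$. Throughout $\Theta$ we have $\delta_1\le D\le3\delta_1$.

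**Lemma 6.1.** *Let $\beta\in\Theta$ have $\beta_j$ on the boundary of its ball. Let $\beta'$ be obtained by moving $\beta_j$ to $c_j$. With $\Upsilon=m^{p-2}s^3=m^{-102}s^2$,*
$$\mathcal L_0(\beta)-\mathcal L_0(\beta')\ge\Upsilon/k,\qquad\mathcal L(\beta)-\mathcal L(\beta')\ge\Upsilon/(2k).$$

The proof is in Appendix B.

*Proof of Theorem 3.1.* By Lemma 6.1, the set $U=\{\beta\in\Theta:\mathcal L(\beta)<\min_{\partial\Theta}\mathcal L\}$ is open and contains the minimizers of $\mathcal L$ over $\Theta$. These are local maxima of the likelihood. By Lemma 2.1, EM cannot leave $U$. The bounds on $D_t$ follow from $2/K\le\delta_1\le m^{524}/K$.

Now let $\sigma\le k^{-3}$. Since $\mathcal L_0\le9\delta_1^2$ on $\Theta$, the minima of $\sqrt{\mathcal L_0}$ over $\partial\Theta$ and over $\Theta$ differ by at least $\Upsilon/(6k\delta_1)\ge k^{-2}$. By (2), a minimizer of $\mathcal L_0$ with uniform weights has smaller $\mathcal L$ than every $(\beta,\pi)$ with $\beta\in\partial\Theta$. The same argument then applies on the product of $\Theta$ with the simplex of weights. ∎

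**Remark.** The gap between the two minima is strict. By the uniform law of large numbers, each start in $U$ is also trapped under full-sample EM, with probability tending to one as $n\to\infty$.

## 7 Conclusion and Future Works

The initialization radius of EM for $k$ linear regressions is $R_{min}/k^{1\pm o(1)}$ in the worst case at high SNR. For incoherent mixtures it is $R_{min}/\mathrm{polylog}(k)$, and this large basin appears at SNR $\tilde\Theta(\sqrt k)$.

Two questions remain. We do not know whether the large basin survives when the weights are learned, since the weights may drift during the order $k$ iterations that convergence takes. We also do not know whether additive structure is necessary for a spurious maximum as close as the one in Theorem 3.1.

## Appendix A: Proofs for Population EM

We use the following lemma, proved in Appendix D. Let $\theta=2\ell\varepsilon^{1/4}$.

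**Lemma A.1.** *Let $k-\sqrt k\le|J|\le k$. Let $(a_i)_{i\in J}$ be Gaussian with mean $\mu$ and covariance $I+E$, where all entries of $\mu$ and $E$ are at most $\theta$ in absolute value. For measurable $u:\mathbb R\to[0,1]$, put*
$$\Pi(\mu)=\mathbb E\prod_{i\in J}(1-u(a_i)),\qquad\Pi_0=(1-\mathbb Eu(Z))^k.$$
*For any two such means $\mu,\mu'$, up to negligible additive errors that are uniform in $u$,*
$$|\Pi(\mu)-\Pi_0|\lesssim\eta\,\Pi_0,\qquad|\Pi(\mu)-\Pi(\mu')|\lesssim\theta^{-1}\|\mu-\mu'\|_\infty\Pi_0.$$

### A.1 An envelope for the weights

Fix components $j,l$ (possibly equal), a unit vector $v$, and a point $b$ on the segment from $\beta_l^*$ to $\beta_l$. Write $\mathbb E_b$ for expectation under $y=\langle X,b\rangle+e$. Put
$$\tau=\sigma+D,\qquad\gamma=\min(\tau,1/k),\qquad h=h(y)=\frac1{k\varphi(y)}.$$
Thus $h$ is the typical spacing of the predictions near $y$.

Let $V=\mathrm{span}(\beta_l^*,\beta_l,\beta_j,v)$ and let $x=P_VX$ be the projection of $X$ onto $V$. The pair $(x,e)$ determines $y$, $r_j$ and $r_l$. We work on the event $\mathcal G=\{\|x\|\le\ell,\ |e|\le\ell\sigma\}$, whose complement is negligible. Expectations involving $h$ are taken over $\mathcal G$.

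All weights given to component $j$ below are at most $\bar w$. By (6) and Cauchy–Schwarz, a negligible event, or a negligible error in a weight, changes an expectation containing the factor $r_j$ by a negligible multiple of $\tau$. As $\gamma\ge\tau/k$, we drop such terms without comment.

**Exceptional indices.** Let $\mathcal I$ be the set of $i\notin\{j,l\}$ with $\|P_V\beta_i\|>\varepsilon^{1/4}$. Let $J$ contain the other indices outside $\{j,l\}$. Suppose $N'$ of the $\beta_i$ have inner product above $\varepsilon^{1/4}/2$ in absolute value with one unit vector. Summing them with signs gives $N'\varepsilon^{1/4}/2\le(2N'+4\varepsilon N'^2)^{1/2}$. Since $\dim V\le4$, it follows that $|\mathcal I|\le C\varepsilon^{-1/2}$.

Given $(x,e)\in\mathcal G$, the predictions $\langle X,\beta_i\rangle$, $i\in J$, satisfy the hypotheses of Lemma A.1 with means $\langle x,\beta_i\rangle$. Define
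$$P=\sum_{i\in J}f_i,\qquad L_x(t)=\mathbb E_b[e^{-tP}\mid x,e],\qquad\tilde w=\frac{f_j}{P+\sum_{i\in\{j,l\}}f_i},\qquad\omega=\mathbb E_b[\tilde w\mid x,e].$$
Lemma A.1 applies to $L_x(t)$ with $u(z)=1-e^{-tf(y-z)}$. We also have
$$\omega=\int_0^\infty f_j\exp\Big(-t\sum_{i\in\{j,l\}}f_i\Big)L_x(t)\,dt,\qquad\tilde w-w_j=\tilde w\sum_{i\in\mathcal I}w_i.\tag{7}$$

**The envelope.** Let $W=\ell^4(\sigma+\min(\tau_l,h))$ and $\Omega(r)=\ell^3\min(1,h/\sigma)\mathbb 1_{|r|\le W}$. Given $(x,e)\in\mathcal G$, outside a negligible event and up to a negligible error,
$$\min\Big\{\frac{f(r)}{f(r)+P},\ \frac{f(r)}{f_l}\Big\}\le\Omega(r)\quad\text{for all }r.\tag{8}$$
To see this, note that $\mathbb P(P<1/t\mid x,e)\le3L_x(t)$. This is negligible whenever $k\,\mathbb Eu(Z)\ge c\ell^3$. Put $s=\ell^3h$ and distinguish three cases.

- If $s\le\sigma$, take $t=s/\sigma$. Then $P\ge\sigma/s$, so the first ratio is at most $\ell^3(h/\sigma)f(r)$.
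- If $s>\sigma$ and $h\le\tau_l$, take $t=1/f(s)$. Then $P\ge f(s)$, so the first ratio is negligible for $|r|>s+\ell\sigma$.
- If $s>\sigma$ and $h>\tau_l$, the second ratio is negligible for $|r|>W$, because $|r_l|\le\ell\tau_l$.

This proves (8). In particular, $\tilde w\le\Omega(r_j)$ and $w_i\le\Omega(r_i)$ for $i\in\mathcal I$.

On $\mathcal G$ we have $|y|\le2\ell$, and $y$ has density at most $C\varphi(y)$ there. Hence $\mathbb Eh\lesssim1/k$. Given $y$, any one or two residuals with indices other than $l$ have density at most $C\varphi(y)$ or $C\varphi(y)^2$ on $[-W,W]$ or its square. This holds because $W\le1/\ell$ and the predictions have correlations $O(\varepsilon)$ with each other and with $y$. So, for distinct $i,i'\ne l$,
$$\mathbb E[\Omega(r_i)\mid y]\lesssim k^{-1},\qquad\mathbb E[\Omega(r_i)\Omega(r_{i'})\mid y]\lesssim k^{-2},\qquad W\sup\Omega\lesssim\min(\tau_l,h).\tag{9}$$
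Furthermore,
$$\mathbb E\min(\tau,h)\lesssim\gamma,\qquad\mathbb EW\lesssim\sigma+\gamma\le2\sqrt k\,\gamma,\qquad\mathbb EW^2\lesssim\sigma^2+\tau\gamma\le3\varepsilon\gamma.\tag{10}$$
The last inequality is the essential use of $\sigma\le\varepsilon/\sqrt k$.

### A.2 Bounding $B$

Let $Q$ be either $\langle X,v\rangle$ or, if $\Delta_l\neq0$, $\langle X,v\rangle\langle X,\Delta_l\rangle e/(\sigma\|\Delta_l\|)$. On $\mathcal G$, both $|Q|$ and its Lipschitz constant in $x$ are $\lesssim1$. With $a=\langle X,\beta_j^*\rangle$, we claim that
$$|\mathbb E_b[(w_j-\psi(a,r_j))r_jQ]|\lesssim\eta\gamma\quad(l=j),\qquad|\mathbb E_b[w_jr_jQ]|\lesssim\eta\gamma/k\quad(l\ne j).\tag{11}$$
By (7), (9) and (10), replacing $w_j$ by $\omega$ costs $\lesssim\varepsilon^{-1/2}\gamma/k$ when $l=j$. It costs $\lesssim\varepsilon^{-1/2}\gamma k^{-3/2}$ when $l\ne j$. Both errors are within the claimed bounds.

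**Case $l=j$.** Write $f_i=f\big(a-(\langle X,\beta_i\rangle+a-y)\big)$. The shift satisfies $|a-y|\le2\ell\varepsilon$, so Lemma A.1 applies with $u(z)=1-e^{-tf(a-z)}$. Substituting $\Pi_0$ for $L_x(t)$ in (7) gives exactly $\psi(a,r_j)$. Hence
$$|\omega-\psi(a,r_j)|\lesssim\eta\,\psi(a,r_j),\qquad\psi(a,r_j)\le2\Omega(r_j).\tag{12}$$
By (9) and (10), $\mathbb E[\Omega(r_j)|r_j|]\lesssim\gamma$. This proves the claim.

**Case $l\ne j$.** Choose $\nu\in\mathrm{span}(b,\beta_j)$ with $\langle\nu,b\rangle=0$ and $\langle\nu,\beta_j\rangle=1$. Then $\|\nu\|=1+O(\varepsilon)$. Consider the map $x\mapsto x'=x+2r_j\nu$ with $e$ fixed. It is a volume-preserving involution which fixes $y$ and negates $r_j$. Since $|\langle\nu,\beta_l\rangle|=|\langle\nu,\beta_l-b\rangle|\le2\varepsilon$, the new residual $r_l'$ satisfies $|r_l'-r_l|\le4\varepsilon|r_j|$.

Restrict to the invariant set where $|r_j|\le W$ and both points lie in $\mathcal G$, and average the integrand with its reflection. The two terms would cancel, except that the reflection changes four things: the Gaussian density, $Q$, $L_x$ and $f_l$.

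The relative change in the density and the absolute change in $Q$ are $\lesssim|r_j|$. By Lemma A.1, the relative change in $L_x(t)$ is also $\lesssim|r_j|$. These three changes contribute
$$\lesssim\mathbb E[\Omega(r_j)r_j^2]\lesssim\mathbb EW^2/k\lesssim\varepsilon\gamma/k.$$
It remains to bound $\mathbb E_b[|r_j|S]$, where
$$S=\Big|\frac{f_j}{f_j+f(r_l)+P}-\frac{f_j}{f_j+f(r_l')+P}\Big|.$$

Suppose first that $|r_j|,|r_l|\le\sigma\varepsilon^{-1/4}$. Then $f(r_l')/f(r_l)=1+O(\sqrt\varepsilon)$, so $S\le C\sqrt\varepsilon\,\Omega(r_j)\sup\Omega$ by (8). By (9) and (10), this region contributes $\lesssim\sqrt\varepsilon\,\gamma/k$.

In the remaining region, $S$ is negligible unless
$$\big||r_j|-|r_l|\big|\le\ell\sigma+4\varepsilon|r_j|.\tag{13}$$
Indeed, if (13) fails, then $f(r_l)$ and $f(r_l')$ are both negligible relative to $f_j$, or $f_j$ is negligible relative to both. If (13) holds in this region, then $W\ge|r_j|\ge\sigma\varepsilon^{-1/4}/2$. This forces $W\lesssim\min(\tau,h)$.

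Condition on $e$ and on the part of $X$ orthogonal to $\nu$. Then $y$ is fixed, $r_j$ has density at most $C\varphi(y)$ on $[-W,W]$, and $r_l$ is an affine function of $r_j$ with slope $O(\varepsilon)$. So (13) confines $r_j$ to a set of length at most $C(\ell\sigma+\varepsilon W)\lesssim\varepsilon^{1/4}W$. The contribution is
$$\lesssim\varepsilon^{1/4}\,\mathbb E[\varphi(y)\,h\min(\tau,h)]\lesssim\varepsilon^{1/4}\gamma/k.$$
This proves (11).

*Proof of Lemma 4.2.* We have $\langle B_j,v\rangle=\sum_l\mathbb E_{\beta_l^*}[w_jr_j\langle X,v\rangle]$. If $D\ge\sigma$, sum (11) over $l$ and use $\gamma\le C\Gamma(D)$.

If $D<\sigma$, we use the identities
$$\sum_l\mathbb E_{\beta_l}[w_jr_jX]=\mathbb E_{\beta_j}[r_jX]=0,\qquad\mathbb E_{\beta_j}[\psi(a,r_j)r_jX]=0.$$
The first is Bayes' rule. The second holds because $r_j=e$ under $\mathbb E_{\beta_j}$ and $\psi$ is even in its second argument. Subtract these identities from $B_j$ and $g_j$, and interpolate along $b=\beta_l-t\Delta_l$, $0\le t\le1$. For a fixed function $M$ of $(X,y)$,
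$$\frac d{dt}\mathbb E_b[M]=-\mathbb E_b\big[M\,e\langle X,\Delta_l\rangle\big]/\sigma^2.\tag{14}$$
So (11), with the second choice of $Q$, gives $\|B_j-g_j\|\lesssim\eta\gamma D/\sigma\le C\eta\Gamma(D)$. ∎

### A.3 The reference model

*Proof of Lemma 4.1.* The reference model does not involve the other estimates, so we may take them to be exact. Then $\tau=\tau_j$. The bound $\psi\le2\Omega$ gives $\|g_j\|\lesssim\gamma$. If $\|\Delta_j\|<\sigma$, (14) improves this to $\gamma\|\Delta_j\|/\sigma$. Hence $\|g_j\|\lesssim\Gamma(\|\Delta_j\|)$.

For the lower bounds, put $z=-\langle X,\Delta_j\rangle$. Integrating over $e$,
$$-\langle g_j,\Delta_j\rangle=\mathbb E\int_0^\infty\psi(a,r)\,r\,z\,\big(\varphi_\sigma(r-z)-\varphi_\sigma(r+z)\big)\,dr.\tag{15}$$
The integrand is nonnegative for every $\Delta_j$, which proves monotonicity along rays.

Let $t\ge0$ be the smallest number with $k\varphi(t)\ell^2\tau\le1$. Then $\mathbb P(|a|\ge t)\gtrsim1/(1+k\tau)$. For $t\le|a|\le\ell$, the probability that some $Z_i$ lies within $4\ell\tau$ of $a$ is $O(1/\ell)$. So for such $a$ we have $\psi(a,r)\ge1/2$ whenever $|r|\le3\ell\tau$.

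Centered jointly Gaussian variables $U,a$ satisfy $\mathbb E[U^2\mid|a|\ge t]\ge\mathbb EU^2$. Taking $U=\langle X,v\rangle$ gives the bound on $H_j$.

Next, the odd function $z\mapsto\mathbb E_e[(z+e)\mathbb 1_{|z+e|\le3\ell\tau}]$ has derivative $1-\mathbb E_e[(z+e)e\,\mathbb 1_{|z+e|>3\ell\tau}]/\sigma^2$. This is at least $1/2$ for $|z|\le\ell\tau$. Therefore the inner integral in (15) is at least $z^2/4$ when $t\le|a|\le\ell$ and $|z|\le\ell\tau$. Taking $U=z$ gives $-\langle g_j,\Delta_j\rangle\gtrsim\Psi(\|\Delta_j\|)$.

This proves $\|g_j\|\approx\Gamma(\|\Delta_j\|)$. Integrating along the ray gives $\Phi_j\approx\Psi(\|\Delta_j\|)$, since $\Gamma$ is increasing and concave. ∎

### A.4 Bounding $A$

*Proof of Lemma 4.3.* Write $\mathbb E_l=\mathbb E_{\beta_l^*}$, so that $A_j=\sum_l\mathbb E_l[w_jXX^\top]$. Up to a negligible error, each summand is at most $\ell^2\,\mathbb E_l[w_j]\,I$.

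**The term $l=j$.** By (7), (9) and (12),
$$\mathbb E_j[w_j\langle X,v\rangle^2]\ge(1-o(1))\,v^\top H_jv-\ell^C\varepsilon^{-1/2}/k.$$
Lemma 4.1 gives $H_j\gtrsim I/(k\varepsilon)$, so $A_j\succeq\frac34H_j$.

We next show that $\mathbb E_j\Omega(r_j)\lesssim1/(k\tau_j)$. Write $r_j=\lambda y+r'$ with $r'$ independent of $y$. If $r'$ has standard deviation at least $\tau_j/\ell^2$, then $\mathbb E[\Omega(r_j)\mid y]\lesssim h/\tau_j$ by (9), and we are done. Otherwise $|\lambda|\ge\tau_j/2$, and we split according to $y$.

- On $|y|\ge1$ we have $|r_j|\ge\tau_j/4$ outside a negligible event, so $\Omega(r_j)\lesssim h/\tau_j$ by (9).
- On $|y|<1$ the spacing $h$ is of order $1/k$, and we use the bound $C/\tau_j$ on the marginal density of $r_j$.

Since also $w_j\le1$, the term $l=j$ is $\approx I/(1+k\tau_j)$.

**The terms $l\ne j$.** Let $u=\beta_l^*-\beta_j$, and write $\Delta_l=\lambda u+\Delta^\perp$ with $\Delta^\perp\perp u$ and $|\lambda|\le\varepsilon$. Then
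$$r_l=(1+\lambda)e-\lambda r_j-\langle X,\Delta^\perp\rangle.$$
Put $t_l=\min(\sigma+\|\Delta^\perp\|,1/k)$. Outside a negligible event, $\bar w$ is negligible unless $|r_j|\lesssim\sigma+\|\Delta^\perp\|$. Together with (9), this gives $\mathbb E_lw_j\lesssim t_l$, up to a negligible error.

For the lower bound, condition on $r_j$. The residual $r_l$ then has standard deviation at least $c(\sigma+\|\Delta^\perp\|)$. Each $r_i$ with $i\ne j,l$ has standard deviation at least $c$. The vectors $\beta_l^*-\beta_j$ have mutual angles close to $60^\circ$. So for all but at most one $l$, we have $|\langle X,v\rangle|\ge c$ with conditional probability at least $0.9$. Let $t=c_0t_l$ for a small constant $c_0$.

- If $t>\ell\sigma$, take $|r_j|\le t$. With conditional probability at least $0.9$, all other residuals exceed $2t$ in absolute value, and then $w_j\ge1/2$.
- If $t\le\ell\sigma$, take $|r_j|\le\sigma$. Since $\mathbb E[\sum_if_i\mid r_j]\le2+Ck\sigma$, we have $w_j\ge c/(1+k\sigma)$ with conditional probability at least $0.9$.

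In both cases $\mathbb E_l[w_j\langle X,v\rangle^2]\gtrsim t_l$. The one excluded index has $t_l\le1/k\le(1+k\tau_j)^{-1}$. The lemma follows with $\alpha_j=(1+k\tau_j)^{-1}+\sum_{l\ne j}t_l$. ∎

## Appendix B: Proof of Lemma 6.1

We use the notation of Section 6. The following small-ball bound is used repeatedly. Conditionally on the projection of $X$ onto a subspace $V$,
$$\mathbb P(|\langle X,u\rangle|\le t)\le t/\mathrm{dist}(u,V).\tag{16}$$
Counting components shows that, for every $\beta\in\Theta$ and every $j$,
$$\sum_{l\ne j}\|\beta_l^*-\beta_j\|^{-1}\le m^3/s,\qquad\sum_{i\ne j}\|\beta_j^*-\beta_i\|^{-1}\le m^3/s.\tag{17}$$
Let $\rho_l(\beta)=\min_i|\langle X,\beta_l^*-\beta_i\rangle|$. Fix $\beta\in\Theta$. Outside a negligible event, $|\langle X,\Delta_l\rangle|$ is at most $3p^2\delta_1$ for sites and at most $p^2\delta_0\le s$ for the other components. The same bounds hold for $\rho_l$.

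### B.1 Gaps in the background

Let $\nu(t)$ be the length of the $t$-neighborhood of the set $\{\langle X,\lambda\rangle:\lambda\in\Lambda\}$. Condition on the coordinates of $X$ along $\mathbb R^p$ and $v$. Outside a negligible event, this set and all true site predictions lie in $[-m^2/4,m^2/4]$.

The $G$ background copies are shifted by independent $\mathcal N(0,m^4)$ variables. For a site $l$ and $t\le1$, each copy comes within $t$ of $\langle X,\beta_l^*\rangle$ with probability between $c\nu(t)/m^2$ and $\nu(t)/(2m^2)$. So the conditional probability that no copy does lies between
$$e^{-C\nu(t)/(Ns)}\quad\text{and}\quad e^{-c\nu(t)/(Ns)}.\tag{18}$$

Let $\mathcal K=\{\lambda\in\Lambda-\Lambda:|\langle X,\lambda\rangle|\le2m^6s\}$. For $t\le m^6s$, each point of the line is within $t$ of at most $|\mathcal K|$ of the values $\langle X,\lambda\rangle$. Hence $\nu(t)\ge2tN/|\mathcal K|$. By (18), outside a negligible event, every site $l$ satisfies
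$$\rho_l\le2p^3s\ \text{ if }\mathcal K=\{0\},\qquad\rho_l\le2m^6s\ \text{ if }|\mathcal K|\le m^5.\tag{19}$$

We now bound the probability that $\mathcal K$ is large. Consider a subspace of dimension $q\le4$. Cover its ball of radius $p^{15/2}m$ by unit balls, and note that a ball of radius $2$ contains at most $5^p$ integer points. So at most $(3p^{15/2}m)^q5^p\le m^{q+1}$ points of $\Lambda-\Lambda$ lie within distance $1$ of the subspace.

Fix $u\neq0$. If $|\mathcal K|>m^5$, we can therefore pick $\lambda_1,\dots,\lambda_4\in\mathcal K$, each at distance more than $1$ from the span of $u$ and its predecessors. By (16) and a union bound,
$$\mathbb P\big(|\mathcal K|>m^5\,\big|\,\langle X,u\rangle\big)\le(m^{p+1}\cdot2m^6s)^4=16m^{-372}.$$
Note that $(3p^2\delta_1)^3\cdot16m^{-372}\le s^3$. Combining this with (16) and (19), for every site $l$ and up to a negligible error,
$$\mathbb E\big[\rho_l^2\,\mathbb 1_{|\langle X,u\rangle|<\rho_l}\big]\le\frac{s^3}{\|u\|}\Big(9p^9+8m^{18}\sup\mathbb P\big(\mathcal K\ne\{0\}\,\big|\,\langle X,u\rangle\big)\Big)\le\frac{m^{19}s^3}{\|u\|}.\tag{20}$$

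### B.2 Moving one estimate

We have $k(\mathcal L_0(\beta)-\mathcal L_0(\beta'))=\sum_l\mathbb E[\rho_l(\beta)^2-\rho_l(\beta')^2]$. Call the expected positive and negative parts of the $l$-th integrand the *gain* and the *loss* of $l$. Put $u_l=\beta_l^*-\beta_j$. The loss of $l$ is at most
$$\mathbb E\big[\rho_l(\beta')^2\,\mathbb 1_{|\langle X,u_l\rangle|<\rho_l(\beta')}\big].$$
For sites, this is bounded by (20) applied to $\beta'$. By (16) and (17), the total loss of the non-sites $l\ne j$ is at most $(p^2\delta_0)^3m^3/s\le\Upsilon$.

**Case I: $j$ is not a site.** Then $\rho_j(\beta')=0$. By (16) and (17), $\rho_j(\beta)\ge\delta_0$ with probability at least $0.3-\delta_0m^3/s\ge1/4$. So $j$ gains at least $m^{-80}s^2/4$ and loses nothing. By (20), the sites together lose at most $4m^{p+18}s^3=4m^{-82}s^2$. The net gain exceeds $\Upsilon$.

**Case II: $j$ is a site.** For a site $l\ne j$, write $u_l=(l-j)+z_l$. The vector $z_l$ depends only on the layer of $l$, and $\delta_1\le\|z_l\|\le3\delta_1$. Call $l$ *aligned* if $z_l$ is within $\delta_1/m^3$ of the line $\mathbb R(l-j)$.

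The angle between two nonparallel integer vectors of length at most $\sqrt p\,m$ has sine at least $1/(pm^2)$. So each of the two values of $z_l$ is aligned with at most one such line. A line contains at most $m$ sites, so at most $2m$ sites are aligned.

*Losses.* By (20), the site $j$ loses at most $m^{19}s^3/\delta_1=\Upsilon$. The aligned sites together lose at most $4m^{20}s^3\le\Upsilon$.

Let $l\neq j$ be a site that is not aligned, and let $\lambda\in\Lambda-\Lambda$ be nonzero. If $\lambda$ is parallel to $l-j$, then $\|\lambda\wedge u_l\|\ge\delta_1/m^3$. Otherwise $\|\lambda\wedge u_l\|\ge1-3\delta_1\|\lambda\|\ge1/2$. In both cases $\mathrm{dist}(\lambda,\mathbb Ru_l)\ge\delta_1/m^5$. This distance exceeds $1$ for all but $m^2$ of the vectors $\lambda$. Therefore
$$\mathbb P\big(\mathcal K\ne\{0\}\,\big|\,\langle X,u_l\rangle\big)\le2m^6s\,(m^{p+1}+m^7/\delta_1)\le4m^{-93}.$$
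By (20), $l$ loses at most $Cp^9s^3/\|l-j\|$. At most $2(2r+1)^2m^{p-3}$ sites lie within distance $r$ of $j$, so $\sum_{l\neq j}\|l-j\|^{-1}\le Cm^{p-2}$. The total loss is thus at most $Cp^9\Upsilon$.

*Gains.* Let $l$ be one of the at least $m^{p-1}/2$ sites in the opposite layer that are not aligned. Then $\lambda:=\beta_l^*-c_j=l-j$ is an integer vector. Consider the event $|\langle X,\lambda\rangle|\le s$. It has probability at least $cs/(\sqrt p\,m)$, and on it $\rho_l(\beta')\le s$.

Every coordinate of $\lambda$ is at most $m$ in absolute value. So $\Lambda$ splits into at most $N/p^6$ maximal progressions with step $\lambda$. On our event, with $t=2p^6s$, this gives
$$\nu(t)\le2tN/p^6+Ns=5Ns.$$
By (18), with conditional probability at least $c$, no background estimate predicts within $t-s$ of $\langle X,\beta_l^*\rangle$.

The remaining estimates are unlikely to fill this gap. For a site $i$, the distance from $\beta_l^*-\beta_i$ to $\mathbb R\lambda$ is at least

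- $\delta_1$ if $i=l$, because of the component along $v$;
- $\delta_1/m^3$ if $i=j$, because $l$ is not aligned;
- $m^{-2}$ otherwise, because the last coordinate shows that $l-i$ is not parallel to $\lambda$.

For a padding component the distance is at least $k/2$. By (16), the conditional probability that one of these estimates predicts within $t$ is at most $t(2m^3/\delta_1+2m^{p+1}+2)=o(1)$.

So $\rho_l(\beta)\ge p^6s$ with conditional probability at least $c$. Hence $l$ gains at least $cp^{11}s^3/m$, and the total gain is at least $cp^{11}\Upsilon$. This exceeds the total loss by more than $\Upsilon$, which proves the first inequality of the lemma.

### B.3 Adding noise

Let $q_l(\beta)$ be the integrand of $\mathcal L(\beta)$ for a sample from component $l$. Outside a negligible event,
$$|q_l-\rho_l^2|\le2|e|\rho_l+e^2+2\sigma^2\log k\le m\sigma\delta_1$$
at both $\beta$ and $\beta'$.

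Suppose $l\ne j$, and both $|\langle X,\beta_l^*-\beta_j\rangle|$ and $|\langle X,\beta_l^*-c_j\rangle|$ exceed $m\delta_1$. Then $\rho_l(\beta)=\rho_l(\beta')$. Also $q_l(\beta)-q_l(\beta')$ is negligible, because $f_j/f_l$ is negligible at both points. By (16) and (17), the expected number of the remaining indices $l$ is at most $1+2m^4\delta_1/s\le3m^{125}$.

Since $\sigma\le m^{-400}s$, replacing $\mathcal L_0$ by $\mathcal L$ changes $k$ times the difference by at most $7m^{126}\sigma\delta_1\le7m^{-153}s^2\le\Upsilon/2$. ∎

## Appendix C: Proof of Theorem 3.4

Let $h(z)=1/(k\varphi(z))$. If $\ell^3h(z)\le1/\ell$ and $|z|\le4\ell$, the interval of radius $\ell^3h(z)$ about $z$ contains at least $c\ell^3$ of $Z_1,\dots,Z_{k/2}$ in expectation. A union bound over a grid shows that, outside a negligible event, every $z\in[-4\ell,4\ell]$ is at distance $\lesssim\min(1,h(z))$ from one of these points.

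Let $U\sim\mathcal N(0,1/q)$ with $1/2\le q\le2$, with any dependence on the $Z_i$. Its density is at most $C\varphi^q$, and $\min(1,h)^2\le h^q$. Therefore
$$\mathbb E\min_{i\le k/2}(U-Z_i)^2\lesssim k^{-q}.\tag{21}$$

**Part (a).** Split $[k]$ into two halves, marked by signs $\varsigma_j=\pm1$. Let $u_j$ be the $j$-th basis vector of $\mathbb R^k$ minus the mean of the basis vectors in its half. Let $v$ be a unit vector orthogonal to all $u_j$, and work in the span of these vectors. Set $\beta_j^*=u_j+\varsigma_j\delta v$. This mixture is $(\delta^2+2/k)$-incoherent, hence $\delta$-incoherent.

The mixture is invariant under permutations within each half, and under exchanging the halves while negating $v$. EM commutes with these symmetries. So it keeps the weights uniform and preserves the family
$$\beta_j=\alpha u_j+\varsigma_j\xi v,\qquad(\alpha,\xi)\in\mathbb R^2.$$
Start at $(1,-\delta)$. We show that the Kullback–Leibler divergence there is smaller than at every point with $\xi=0$. Lemma 2.1 then keeps $\xi<0$ forever, which gives $D_t\ge\delta$.

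*The barrier.* Write $x=\langle X,v\rangle$. If $\xi=0$, the model makes $y$ independent of $x$. So the bounded statistic $(\cos x-e^{-1/2})\cos y$ has mean zero under the model. Under the truth, its mean is at least
$$e^{-1}\,\mathrm{Cov}(\cos x,\cos\delta x)=e^{-1}e^{-(1+\delta^2)/2}(\cosh\delta-1)\ge c\delta^2.$$
By Pinsker's inequality, the divergence is at least $c\delta^4$.

*The start.* Write $\langle X,u_j\rangle=Z_j-\bar Z_\pm$, where $\bar Z_\pm$ are the means over the two halves. Let $K_\pm(y)$ be the average of $\varphi_\sigma(y-Z_j)$ over a half. Given $X$, the true and fitted densities of $y$ are
$$p^*(y)=\tfrac12\sum_\pm K_\pm(y+\bar Z_\pm\mp\delta x),\qquad p^0(y)=\tfrac12\sum_\pm K_\pm(y+\bar Z_\pm\pm\delta x).$$
Let $\bar\varphi$ be the $\mathcal N(0,1+\sigma^2)$ density. The hypotheses imply $\sigma\ge k^{-1/2}$. Bernstein's inequality and a polynomially fine grid give, outside a negligible event and for all $|y|\le4\ell$,
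$$|K_\pm(y)-\bar\varphi(y)|\le C\ell\sqrt{\bar\varphi(y)/(k\sigma)}+C\ell^2/(k\sigma).$$
We may also assume $|\bar Z_\pm|\lesssim k^{-1/2}$, $|\delta x|\le1/\ell$ and $|y|\le3\ell$. The shifts then change $\bar\varphi$ by a bounded factor. If we replace $K_\pm$ by $\bar\varphi$ and $\bar Z_\pm$ by $0$, the two densities coincide.

The divergence is $\mathbb E\int(p^*\log(p^*/p^0)-p^*+p^0)\,dy$. Where $k\sigma\bar\varphi(y)\ge\ell^3$, we have $p^0\ge c\bar\varphi$, and the integrand is at most $(p^*-p^0)^2/p^0\lesssim1/(k\sigma)$.

Elsewhere both densities are $\lesssim1/(k\sigma)$, and we use
$$\log(p^*/p^0)\le\log k+\min_jr_j^2/(2\sigma^2).$$
This bound holds everywhere, so it also disposes of the negligible events. Here $\min_j|r_j|$ is at most $|e|$ plus the noiseless residual. The divergence is therefore $\lesssim1/(k\sigma)+\mathcal L_0/\sigma^2$.

Apply (21) with $U=\langle X,\beta_l^*\rangle+\bar Z_++\delta x$, whose variance is $1+O(\ell^{-4})$. This gives $\mathcal L_0\lesssim1/k$. So the divergence at the start is $\lesssim1/(k\sigma^2)$, which is below $c\delta^4$ by the assumption on $\delta$.

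**Part (b).** Let $\beta_j^*$ be the $j$-th basis vector of $\mathbb R^k$ minus the mean of all of them. Then $\langle X,\beta_j^*\rangle=Z_j-\bar Z$. By symmetry, EM preserves uniform weights and the line $\beta_j=\alpha\beta_j^*$. Start at $\alpha_0=1+C_1\log\ell/\ell$. Applying (21) to $U=(Z_l-\bar Z)/\alpha_0+\bar Z$ gives
$$\mathcal L_0(\alpha_0)\lesssim k^{-\alpha_0^2}\le\ell^{-2C_1}/k.$$

Now let $\alpha_1=1+\ell^{-2}$, and choose $t$ with $\mathbb P(Z>t)=1/k$. With probability at least $c/k$, we have $Z_l\ge t+1/\ell$, all other $Z_i\le t$, and $|\bar Z|\le1$. On this event, every noiseless residual of a sample from $l$ is at least $\ell^{-2}$ in absolute value. Hence $\mathcal L_0(\alpha_1)\ge c\ell^{-4}/k$.

For large $C_1$, (2) and the assumption on $\sigma$ give $\mathcal L(\alpha_0)<\mathcal L(\alpha_1)$. By Lemma 2.1, every iterate has $\alpha>\alpha_1$. ∎

## Appendix D: Proof of the Auxiliary Lemma

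*Proof of Lemma A.1.* Setting $u=0$ outside $[-\ell,\ell]$ changes all quantities negligibly, so assume this. Let $p=\mathbb Eu(Z)$ and $\lambda=|J|p$. It suffices to treat $kp\le\ell^2$. Indeed, for larger $p$ we can scale $u$ down until $kp=\ell^2$. This can only increase $\Pi$ and $\Pi_0$, and the first bound then shows that both are negligible.

Let $n=\lceil20\ell^2\rceil$ and $z_0=(n\theta\ell^2)^{-1/2}$. We allow complex means with $\|\mu\|_\infty\le2\theta$. Expectations involving at most $n$ coordinates are then defined by the formula for the Gaussian density.

*Centered products.* For $T\subset J$ with $|T|\le n$, let $M_T(z)$ be the expectation of $\prod_{i\in T}(u(a_i)-p)$ under mean $z\mu$ and covariance $I+z^2E$. For complex $|z|\le z_0$, the matrix $z^2E$ restricted to $T$ has norm at most $\ell^{-2}$, and $|z\mu_i|\le\ell^{-2}$. So the density is analytic in $z$, with modulus at most
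$$\prod_{i\in T}\varphi(a_i)\exp\big(C(1+a_i^2)/\ell^2\big).$$
Since $u$ vanishes outside $[-\ell,\ell]$, this gives $|M_T(z)|\le(Cp)^{|T|}$.

The Fourier transform shows that the coefficient of $z^r$ in the density is a combination of partial derivatives of order $r$ of $\prod_i\varphi(a_i)$. If $r<|T|$, each such derivative misses some coordinate $i$, and the integral over $a_i$ vanishes. So $M_T$ has a zero of order at least $|T|$ at the origin. By the Schwarz lemma,
$$|M_T(1)|\le(\vartheta p)^{|T|},\qquad\vartheta=C/z_0\lesssim\eta.\tag{22}$$

*Inclusion–exclusion.* Let $\Pi_n(\mu)=\sum_{|S|<n}(-1)^{|S|}\,\mathbb E\prod_{i\in S}u(a_i)$, which is analytic in $\mu$. For real $\mu$, Bonferroni's inequality and (22) give
$$|\Pi-\Pi_n|\le\sum_{|S|=n}\mathbb E\prod_{i\in S}u(a_i)\le(2\lambda)^n/n!,$$
which is negligible. Expanding $u=p+(u-p)$,
$$\Pi_n=\sum_{|T|<n}(-1)^{|T|}M_T(1)\sum_{r<n-|T|}\binom{|J|-|T|}r(-p)^r.$$
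The inner sum is within $\lambda^{n-|T|}/(n-|T|)!$ of $(1-p)^{|J|-|T|}$. By (22), for all the complex means under consideration,
$$\big|\Pi_n(\mu)-(1-p)^{|J|}\big|\le(e^{2\vartheta\lambda}-1)(1-p)^{|J|}+(2\lambda)^n/n!.$$

Finally, $\vartheta\lambda\lesssim\eta$ and $(1-p)^{|J|}=(1+O(\ell^2/\sqrt k))\Pi_0$. This proves the first bound. The second follows from Cauchy's estimate for $z\mapsto\Pi_n(\mu+z(\mu'-\mu))$, on discs of radius $\theta/\|\mu'-\mu\|_\infty$ about the points of $[0,1]$. ∎
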